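# Generalization Bounds from Test Gradients Alone for Neural Networks with ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

The Test Lipschitz constant $L_g$ of a network is the largest norm of its weight gradient over the support of the data. It has been used in stability bounds for SGD together with assumptions on step sizes, smoothness and weight norms. We ask whether it controls generalization by itself, for arbitrary widths and weights, and show that the answer depends on where the biases are.

Let the depth be $H\ge3$, and let the inputs have a bounded density on a regular subset of $\mathbb R^d$. If none of the layers $3,\dots,H-1$ has a bias, the worst-case generalization error from $m$ samples has exact order $\min\{1,(L_g^Hm^{-1/d})^{1/(H-1)}\}$. If even one of them has a bias, no vanishing bound exists: networks with $L_g\le36\sqrt H$ approximate every continuous function bounded by $1$. For fully biased networks on a cube, the rate is $m^{-1/2}$ at depth two, $m^{-1/(2d)}$ at depth three, and constant from depth four on. We also determine how fast $L_g$ must grow when random labels are interpolated.

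## 1 Introduction

Networks that generalize on natural data can also fit random labels (Zhang et al., 2017), so an explanation of generalization needs a quantity that separates the two situations. Anonymous (2023) proposed one, the *Test Lipschitz constant* $L_g$, which measures the weight gradients of the trained network at test points. In their experiments it falls with the sample size on true labels and rises on random labels. Their theorem uses $L_g$ along with training gradients, a smoothness constant, spectral norms and a particular SGD schedule. The experiment suggests a simpler question: *If all we know about a ReLU network is that its weight gradients are small on the support of the data, must it generalize?*

The hypothesis puts no bound on the width or on any weight, and it concerns derivatives in the weights rather than in the input. Nevertheless the answer is yes at every depth, provided biases occur only in the first two layers and the output. We call a bias in any other layer a *deep bias*. One layer with a deep bias makes the answer no. Table 1 compares these results with earlier ones.

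| Paper | Depth | Gradient or curvature hypothesis | Other conditions on the learner | Generalization error |
|---|---|---|---|---|
| Anonymous (2023) | Any | Training and test gradients, smoothness | SGD schedule, spectral norms | Upper bound |
| Ma & Ying (2021) | Any | Linear stability at an interpolator | First-layer norm, local smoothness | Upper bound |
| Liang et al. (2025a) | 2 | Training Hessian | Bounded output | $\Omega(m^{-2/(d+1)})$, $\tilde O(m^{-1/(2d+4)})$ |
| This paper | $H\ge3$, no deep bias | Test gradients | None | $\Theta(m^{-1/(d(H-1))})$ |
| This paper | $H\ge4$, deep bias | Test gradients | None | $\Theta(1)$ |

Table 1: Generalization from small weight gradients or curvature. The data assumptions differ between papers.

Our contributions are as follows.

- In Section 3 we state the classification of architectures, with rates that are sharp in both $m$ and $L_g$ (Theorem 3.2).
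- In Section 4 we show that a gradient bound confines the oscillation of the network to a convex set, and makes the network Lipschitz in the interior of that set. This gives the upper bound.
- In Sections 5.1 and 5.2 we construct networks that attain the rate, and show that a deep bias allows universal approximation with bounded gradients (Theorem 5.2).
- In Section 5.3 we show that, without deep biases, the smallest $L_g$ that interpolates random labels has order $m^{2/(dH)}$.

## 2 Related Work

Anonymous (2023) introduced $L_g$ within the stability framework of Hardt et al. (2016), and left a proof of its growth under random labels open. Other bounds for deep networks use gradients along with weight norms (Wei & Ma, 2019). The closest is that of Ma & Ying (2021), who start from $\|\nabla_xf\|\le\|W_1\|\,\|\nabla_{W_1}f\|/\|x\|$. Section 4 can be read as a way of removing $\|W_1\|$ from this inequality.

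Bounds without weight norms are known for flat two-layer networks (Mulayoff et al., 2021; Nacson et al., 2023; Qiao et al., 2024; Liang et al., 2025a,b; Vardhan et al., 2026). These works measure flatness on the training set, so their hypothesis differs from ours. Two of the findings in this area anticipate features of our results. Qiao & Wang (2025) obtain regularity of a univariate two-layer network between the outermost regions where it is uncertain. Wen et al. (2023) show that first-layer biases affect whether the flattest two-layer interpolators generalize on the hypercube. We know of no earlier bound at depth three or more in terms of the weight gradient alone, nor of the threshold at depth four.

Laws of robustness show that fitting noise forces a large *input* gradient (Bubeck & Sellke, 2021; Wu et al., 2022; Shmalo, 2026). Section 5.3 gives an analogue for the weight gradient.

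We use several familiar devices: Euler's identity for ReLU layers (e.g., Liang et al., 2019), rescaling (Dinh et al., 2017), the comparison of gradient norms across layers (Mulayoff & Michaeli, 2020, for linear networks), and dyadic chaining (Dudley, 1969).

## 3 The Test Lipschitz Constant and Generalization

### 3.1 Terminology

Fix $d\ge2$, a depth $H\ge2$, and a set $\mathcal B\subseteq\{1,\dots,H\}$ of layers that have biases, with $1\in\mathcal B$. With $\sigma(t)=\max(t,0)$, a network computes

$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f(x)=z_H\in\mathbb R.$$

For $l\notin\mathcal B$, $b_l$ is zero and is not a parameter. The widths are finite but arbitrary. The architecture has a *deep bias* if $\mathcal B\cap\{3,\dots,H-1\}\ne\emptyset$.

Backpropagation computes $g_H=1$ and $g_l=\Sigma_lW_{l+1}^\top g_{l+1}$, where $\Sigma_l=\operatorname{diag}(\mathbf 1[z_l>0])$. The norm $G(x)$ of the gradient of $f(x)$ in all the parameters $\boldsymbol w$ satisfies

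$$G(x)^2=\sum_{l=1}^H\|g_l\|^2\big(\|h_{l-1}\|^2+\mathbf 1[l\in\mathcal B]\big).\tag{1}$$

We take (1) as the definition of $G$ at kinks too.

The training set $S$ consists of $m$ independent points $(x_i,y_i)$ from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$. Let $\Omega$ be the support of the inputs, and let $\bar f$ be $f$ clipped to $[-1,1]$. The risk $R$ and the empirical risk $R_e$ are the population and sample means of $\ell(\bar f(x),y)$. The loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.

In the *random labelling case*, $y$ is uniform and independent of $x$, and $\ell(t,y)=(1-yt)/2$. Every network then has $R=1/2$.

### 3.2 The Worst Case under a Gradient Bound

**Definition 3.1.** The *Test Lipschitz constant* of a network is $L_g(\boldsymbol w)=\sup_{x\in\Omega}G(x)$. The worst-case generalization error at level $L$ is

$$\Gamma_m(L)=\mathrm E_S\sup\{|R(\boldsymbol w)-R_e(\boldsymbol w)|:L_g(\boldsymbol w)\le L\},$$

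where the supremum runs over all widths and weights, with $H$ and $\mathcal B$ fixed.

Anonymous (2023) estimate their constant by the largest test gradient of the loss. We differentiate the output instead, and compare the two in Section 5.4.

### 3.3 Sharp Rates

We make two assumptions on the data, for some constant $\kappa$.

**D1.** $\Omega\subseteq[0,1]^d$, and the inputs have a density bounded by $\kappa$.

**D2.** For every $k\ge0$, at most $\kappa2^{k(d-1)}$ closed dyadic subcubes of $[0,1]^d$ of side $2^{-k}$ meet both $\Omega$ and its complement.

Finite unions of convex bodies satisfy D2. Positive constants $c,C,L_0$ depend only on $d,H,\kappa$ unless stated otherwise.

**Theorem 3.2.** *Assume D1 and D2, and let $H\ge3$ and $m\ge1$.*

*(a) Without a deep bias, for every label distribution and every $L\ge1$,*
$$\Gamma_m(L)\le C\,(L^Hm^{-1/d})^{1/(H-1)}.$$

*(b) In the random labelling case, for every $L\ge L_0$,*
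$$\Gamma_m(L)\ge c\min\{1,(L^Hm^{-1/d})^{1/(H-1)}\}.$$

*(c) With a deep bias, in the random labelling case, $\Gamma_m(72\sqrt H)=1/2$.*

The level $L$ need not be chosen before training.

**Corollary 3.3.** *Under the conditions of (a), with probability at least $1-\delta$, every network satisfies*
$$|R-R_e|\le C\big(\max\{1,L_g\}^Hm^{-1/d}\big)^{1/(H-1)}+\sqrt{\log(1/\delta)/(2m)}.$$

*Proof.* For each $j\ge1$, apply McDiarmid's inequality to the supremum at level $L=2^j$, with failure probability $2^{-j}\delta$. The extra deviation is at most $\sqrt{j/m}$, which the bound in (a) absorbs. □

Depth two behaves differently.

**Proposition 3.4.** *Let $H=2$, $\mathcal B=\{1,2\}$, $\Omega=[0,1]^d$ and $L\ge1$. Then $\Gamma_m(L)\le CL^2m^{-1/2}$. In the random labelling case, $\Gamma_m(L)\ge cm^{-1/2}$.*

The proof is in Appendix A. With Theorem 3.2, this gives the three rates for fully biased networks stated in the abstract.

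## 4 Proof of the Generalization Bound

### 4.1 Two Properties of the First Layer

Wherever the output is away from $b_H$, a gradient bound forces the first-layer features to be bounded.

**Lemma 4.1.** *Without a deep bias, every $x$ satisfies*
$$\|h_1(x)\|\,|f(x)-b_H|^{H-2}\le G(x)^{H-1}.$$

*Proof.* We have $f-b_H=\langle g_{H-1},h_{H-1}\rangle$. For $3\le l\le H-1$, since $b_l=0$,
$$\langle g_l,h_l\rangle=\langle g_l,W_lh_{l-1}\rangle=\langle g_{l-1},h_{l-1}\rangle.$$
Hence $|f-b_H|\le\|g_l\|\|h_l\|$ for $2\le l\le H-1$. By (1),
$$G^{H-1}\ge\prod_{l=2}^H\|g_l\|\|h_{l-1}\|=\|h_1\|\prod_{l=2}^{H-1}\|g_l\|\|h_l\|\ge\|h_1\|\,|f-b_H|^{H-2}.\qquad\square$$

The region where these features are bounded is convex, and in its interior the weight gradient controls the input gradient.

**Lemma 4.2.** *The set $K_t=\{x\in\mathbb R^d:\|h_1(x)\|\le t\}$ is closed and convex. For almost every $x$, if $K_t$ contains the closed ball of radius $\rho$ about $x$, then $\|\nabla_xf(x)\|\le2tG(x)/\rho$.*

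*Proof.* The function $\|h_1(x)\|=\max\{\langle a,h_1(x)\rangle:a\ge0,\|a\|\le1\}$ is a maximum of convex functions.

Let $v$ be a unit vector. If first-layer unit $j$ is active at $x$, then $\rho|(W_1v)_j|\le\max_\pm h_{1,j}(x\pm\rho v)$. Squaring and summing gives $\rho^2\|\Sigma_1W_1v\|^2\le2t^2$. Outside a finite union of hyperplanes the activation pattern is locally constant, and there $\partial_vf=\langle g_1,\Sigma_1W_1v\rangle$. Finally, $\|g_1\|\le G$ because $1\in\mathcal B$. □

### 4.2 Counting the Cubes on Which the Network Oscillates

Let $\omega(Q)$ denote the maximum minus the minimum of $\bar f$ on a closed cube $Q$.

**Lemma 4.3.** *Assume D2 and no deep bias. Let $L\ge1$, and suppose $G\le L$ on $\{x\in\Omega:|f(x)|<1\}$. For $r=2^{-k}$ and $\epsilon>0$, the number of dyadic subcubes $Q$ of side $r$ that meet $\Omega$ and have $\omega(Q)>\epsilon$ is at most*
$$C\,r^{1-d}L^H\epsilon^{-(H-1)}.$$

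*Proof outline.* By Lemma 4.1, such a cube meets $K_t$ for $t$ of order $L^{H-1}\epsilon^{2-H}$. By Lemma 4.2, it cannot lie far inside $K_t$. It therefore lies in a thin shell around the boundary of a convex set, and all such shells have small volume.

A typical cube of side $r$ thus has oscillation at most of order $(L^Hr)^{1/(H-1)}$. Chaining down to the sample spacing $r\approx m^{-1/d}$ gives Theorem 3.2(a). Both proofs are in Appendix A.

## 5 Networks with Small Gradients that Fit Noise

Both constructions below let the first layer compute an auxiliary feature that decides which later units are active. The contributions of the active units to the derivative in that feature cancel. The feature can then carry very large weights at little cost in (1).

### 5.1 Attaining the Rate

**Proposition 5.1.** *Let $H\ge3$ and $r,\epsilon\in(0,1]$. Let $a_1,\dots,a_n\in[0,1]^d$ have mutual distances at least $r$, and let $s_i\in\{\pm1\}$. There is a network with $s_if(a_i)\ge\epsilon$ for all $i$ such that, on $[0,1]^d$, $f$ vanishes outside the balls $B(a_i,r/2)$ and*
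$$G\le C\max\{1,(\epsilon^{H-1}/r)^{1/H}\}.$$

*Proof outline.* Given an approximation of $\|x\|^2$ as a feature, a second-layer unit can be supported on a ball of radius about $r$. Its derivative in that feature has order $\epsilon/r^2$, which is too large. We use a signed family of balls whose indicators nearly cancel at every point, although the units themselves do not. This lowers the first-layer gradient to order $\epsilon/r$, and rescaling spreads the cost over all $H$ layers. See Appendix B.1.

*Proof of Theorem 3.2(b).* Choose $r=cm^{-1/d}\le1$ so that every ball of radius $r$ has probability at most $1/(2m)$. Call a sample point isolated if no other lies within distance $r$. The expected number of isolated points is at least $m/2$.

Let $L_0$ be the constant in Proposition 5.1. Apply the proposition to the isolated points and their labels, with
$$\epsilon=\min\{1,((L/L_0)^Hr)^{1/(H-1)}\}.$$
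Then $L_g\le L$. The loss is at most $(1-\epsilon)/2$ at isolated points and equals $1/2$ at the others. Hence $\Gamma_m(L)\ge\epsilon/4$. □

### 5.2 The Effect of a Deep Bias

**Theorem 5.2.** *Suppose the architecture has a deep bias. For every continuous $\psi:[0,1]^d\to[-1,1]$ and every $\delta>0$, some network satisfies $|f-\psi|\le\delta$ and $G\le36\sqrt H$ on all of $[0,1]^d$.*

The gradient bound is independent of $\psi$, $\delta$ and $d$.

*Proof outline.* We approximate $\psi$ by a shallow network and round the result with a staircase of step $1/N$. One layer locates the current step. The next uses its biases to saturate all the other steps, which contribute to the output but pass no gradient back. The backpropagated signal is then $O(1/N)$, although the output has order one. Taking $N$ large pays for the earlier layers. See Appendix B.2.

*Proof of Theorem 3.2(c).* The inputs are almost surely distinct, so some continuous $\psi$ with $|\psi|\le1$ has $\psi(x_i)=y_i$. Apply Theorem 5.2 with $\delta=1/2$ and double the output. Then $y_if(x_i)\ge1$ and $L_g\le72\sqrt H$. Thus $R_e=0$ and $R=1/2$, which is the largest possible gap. □

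### 5.3 Random Labelling Case

Let $L^*(S)$ be the infimum of $L_g$ over the networks with $y_if(x_i)\ge1$ for all $i$. With a deep bias, we have just seen that $L^*(S)\le72\sqrt H$.

**Theorem 5.3.** *Let $H\ge3$, with no deep bias, uniform inputs on $[0,1]^d$ and random labels. For every $\delta>0$ there are $c,C>0$, depending on $d,H,\delta$, such that for all large $m$, with probability at least $1-\delta$,*
$$c\,m^{2/(dH)}\le L^*(S)\le C\,m^{2/(dH)}.$$

*Proof outline.* An interpolator changes sign near every corner of the cube, so $K_t$ contains the middle of the cube. There $\bar f$ is $O(L_g^H)$-Lipschitz, while some two points with opposite labels are $O(m^{-2/d})$ apart. Proposition 5.1 gives the converse. See Appendix C.

In this setting, growth of the kind observed by Anonymous (2023) is therefore forced for every interpolating algorithm.

### 5.4 Discussion on the Scope of the Results

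- *Gradients of the loss.* Theorem 3.2(a) and the lower bound in Theorem 5.3 use $G$ only where $|f|<1$. Suppose both labels are in the support at every $x\in\Omega$, and the training loss $\tilde\ell$ has $\max_y|\partial_t\tilde\ell(t,y)|\ge c_0$ on $(-1,1)$. Then these results hold with $L_g$ replaced by $1/c_0$ times the largest test gradient of the loss. The logistic and sigmoid losses qualify. Our constructions bound the gradient of any Lipschitz loss.

- *Gradients at the training points do not suffice.* Let $\rho$ be less than half the smallest $\ell_\infty$ distance between inputs. Consider the depth-three interpolator
$$f(x)=\sum_iy_i\,\sigma\Big(1-\rho^{-1}\sum_k\big[\sigma(x_k-x_{ik}-\rho)+\sigma(x_{ik}-x_k-\rho)\big]\Big),$$
where a first-layer unit supplies the constant $1$. At each $x_i$ we have $\|g_1\|=\|g_2\|=\|h_2\|=1$. Shrinking the nonconstant first-layer units and enlarging their outgoing weights gives $\|h_1\|\le2$ and leaves those three norms unchanged. So $G(x_i)\le C$ for all $i$, whatever the labels.

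- *Some assumption on the data is needed.* On the unit sphere, the units $\sigma(1-(1-\langle x,x_i\rangle)/\tau)$ with small $\tau$ and output weights $y_i$ interpolate any labels with $L_g\le2$. This mechanism is due to Wen et al. (2023) and Liang et al. (2025b).

- *No first-layer bias.* Adding a zero first-layer bias multiplies $G(x)$ by at most $\sqrt{1+\|x\|^{-2}}$. Theorem 3.2(a) therefore also covers bias-free networks when $\Omega$ is bounded away from the origin.

- *Limitations.* The constants can be exponential in $d$. Our examples are wide networks with carefully chosen weights, and we do not claim that SGD finds them.

## 6 Conclusion

Without deep biases, the Test Lipschitz constant certifies generalization by itself, at a rate that necessarily worsens with dimension and depth. With a deep bias, a bound on it is compatible with memorizing any sample, so any guarantee must use more information about the network or its training. It would be interesting to know how much width this failure requires, and whether training ever produces the saturation behind it.

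## A Upper Bounds Proved

Write $\mathfrak R_m(\mathcal F)=\mathrm E\sup_{f\in\mathcal F}|m^{-1}\sum_i\xi_if(x_i)|$, where the $\xi_i$ are independent uniform signs. We use three standard facts.

**F1.** For a $1$-Lipschitz loss with values in $[0,1]$, symmetrization and contraction give $\mathrm E\sup_{\mathcal F}|R-R_e|\le4\mathfrak R_m(\mathcal F)+2m^{-1/2}$ (Ledoux & Talagrand, 1991).

**F2.** For a class of sets of VC dimension $v$, both $\mathfrak R_m$ and the expected uniform deviation of the empirical measure are $O(\sqrt{v/m})$ (Vershynin, 2018, Section 8.3). Half-spaces and balls have $v=d+1$.

**F3.** For a closed convex set $K$, the points of $[0,1]^d$ within distance $s$ of $\partial K$ have volume at most $4ds$. Indeed, each level set of the signed distance to $\partial K$ bounds a convex set. By monotonicity of surface area, its part in the cube has area at most $2d$. The coarea formula gives the claim.

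*Proof of Lemma 4.3.* We may assume $\epsilon\le2$. Since $L\ge1$, D2 accounts for the cubes not contained in $\Omega$. Put
$$t=L^{H-1}(2/\epsilon)^{H-2},\qquad\rho=2\sqrt d\,rtL/\epsilon\ge\sqrt d\,r.$$

Let $Q\subseteq\Omega$ have $\omega(Q)>\epsilon$. Then $f(Q)\cap(-1,1)$ is an interval of length greater than $\epsilon$. So some $x\in Q$ has $|f(x)|<1$ and $|f(x)-b_H|>\epsilon/2$. By Lemma 4.1, $x\in K_t$.

Suppose the closed $\rho$-neighbourhood of $Q$ were contained in $K_t$. The gradient of $\bar f$ vanishes almost everywhere on $\{|f|\ge1\}$. Lemma 4.2 would then give $\|\nabla\bar f\|\le2tL/\rho=\epsilon/(\sqrt d\,r)$ almost everywhere on $Q$. As $\bar f$ is continuous and piecewise affine, this would imply $\omega(Q)\le\epsilon$.

The neighbourhood therefore meets $\partial K_t$, and all of $Q$ lies within $\rho+\sqrt d\,r\le2\rho$ of $\partial K_t$. By F3, there are at most $8d\rho r^{-d}=Cr^{1-d}L^H\epsilon^{-(H-1)}$ such cubes. □

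*Proof of Theorem 3.2(a).* By F1, it suffices to bound $\mathfrak R_m$ for the clipped networks with $L_g\le L$. Let $\mathcal Q_k$ be the dyadic cubes of side $2^{-k}$ with positive probability. Almost surely no sample point lies on the boundary of a dyadic cube.

Put $\epsilon_k=(L^H2^{-k})^{1/(H-1)}$. Lemma 4.3 gives
$$2^{-kd}\,\#\{Q\in\mathcal Q_k:\omega(Q)>\epsilon\}\le\min\{1,C(\epsilon_k/\epsilon)^{H-1}\}.$$
Integrate against $\frac32\epsilon^{1/2}d\epsilon$. Since $H-1>3/2$, every network in the class satisfies
$$\Big(\sum_{Q\in\mathcal Q_k}\omega(Q)^{3/2}\Big)^{2/3}\le C2^{2kd/3}\epsilon_k.\tag{2}$$

On each $Q\in\mathcal Q_k$, let $f_k$ equal the value of $\bar f$ at the centre of $Q$. With $n=\lfloor d^{-1}\log_2m\rfloor$, write
$$\bar f=f_0+\sum_{k=1}^n(f_k-f_{k-1})+(\bar f-f_n).$$
The constant $f_0$ contributes at most $m^{-1/2}$ to $\mathfrak R_m$.

Fix $1\le k\le n$. On $Q\in\mathcal Q_k$, the difference $f_k-f_{k-1}$ is a constant, bounded in absolute value by the oscillation on the parent of $Q$. Let $p_Q\le\kappa2^{-kd}$ be the probability of $Q$, and put $Z_Q=m^{-1}\sum_i\xi_i\mathbf 1[x_i\in Q]$. Since $m2^{-kd}\ge1$,
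$$\mathrm E(mZ_Q)^4\le mp_Q+3(mp_Q)^2\le C(m2^{-kd})^2.$$
Hence $\mathrm E|Z_Q|^3\le C(2^{-kd}/m)^{3/2}$. By Hölder's inequality, (2) at level $k-1$, and Jensen's inequality, level $k$ contributes at most
$$C2^{2kd/3}\epsilon_k\Big(\sum_Q\mathrm E|Z_Q|^3\Big)^{1/3}\le C\epsilon_k\sqrt{2^{kd}/m}.$$
These bounds grow geometrically, with ratio $2^{d/2-1/(H-1)}\ge\sqrt2$. Their sum is at most $C\epsilon_n$.

Finally, the number $N_Q$ of sample points in $Q\in\mathcal Q_n$ is binomial with mean at most $\kappa2^d$, so $\mathrm EN_Q^3\le C$. The remainder contributes at most
$$\mathrm E\sup\frac1m\sum_Q\omega(Q)N_Q\le\frac Cm\,2^{2nd/3}\epsilon_n\,2^{nd/3}\le C\epsilon_n.$$
Since $m^{-1/2}\le\epsilon_n\le(2L^Hm^{-1/d})^{1/(H-1)}$, the result follows. □

*Proof of Proposition 3.4.* Write $f=b_2+\sum_ja_jh_{1,j}$. By (1), on the cube,
$$2\sum_j|a_j|h_{1,j}\le\|g_1\|^2+\|h_1\|^2\le L^2.$$
Each $h_{1,j}$ attains its maximum $M_j$ at a vertex. Summing over the vertices gives $\sum_j|a_j|M_j\le A:=2^{d-1}L^2$.

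As $h_{1,j}=\int_0^{M_j}\mathbf 1[h_{1,j}>t]\,dt$, the function $f-b_2$ is a signed mixture of half-space indicators with total mass at most $A$. We may assume $|b_2|\le A+1$ without changing $\bar f$. The upper bound follows from F2 and F1, with the clipping absorbed into the loss.

For the lower bound, the network with $b_2=1$ and all other parameters zero has $G=1$ and gap $|\sum_iy_i|/(2m)$. □

## B Constructions

We use two operations that preserve $f$. Biases that are not specified are zero.

*Rescaling.* Multiply the incoming weights and bias of a hidden unit by $\theta>0$, and divide its outgoing weights by $\theta$. This multiplies its entry of $h_l$ by $\theta$ and divides its entry of $g_l$ by $\theta$. All other activations and backpropagated values are unchanged.

*Padding.* Suppose $f=\langle a,h_k\rangle$, and let $a^\pm$ be the positive and negative parts of $a$. Append layers that each hold the two numbers $\langle a^\pm,h_k\rangle$, and output their difference. An active unit of layer $k$ with $a_j\ne0$ makes the corresponding number positive, so $g_1,\dots,g_k$ are unchanged. The new hidden layers satisfy $\|h_l\|\le\|g_k\|\|h_k\|$ and $\|g_l\|\le\sqrt2$.

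### B.1 Proof of Proposition 5.1

**Lemma B.1.** *For every $\eta>0$ there are $e_0>0$ and finitely many weights $\lambda_j$, centres $c_j\in\mathbb R^d$ and radii $\tau_j\in\{1,2\}$, with $\sum_j|\lambda_j|=1+2^d$ and $\|c_j\|+\tau_j\le3$, such that the functions $p_j(u,e)=\tau_j^2-\|u-c_j\|^2-e$ satisfy*
$$\Big|\sum_j\lambda_j\mathbf 1[p_j(u,e)>0]\Big|\le\eta,\qquad\sum_j\lambda_j\sigma(p_j(0,e))\ge1\tag{3}$$
*for all $u\in\mathbb R^d$ and $e\in[0,e_0]$.*

*Proof.* Let $\nu$ be Lebesgue measure, normalized to give the unit ball mass $1$. First replace the sums by integrals: use radius $2$ with centres weighted by $\nu$ on $B(0,1)$, and radius $1$ with centres weighted by $-\nu$ on $B(0,2)$.

At $e=0$, the first integral is
$$\nu(B(0,1)\cap B(u,2))-\nu(B(0,2)\cap B(u,1))=0,$$
because $c\mapsto u-c$ exchanges the two sets. The second is
$$\int_{B(0,1)}\big[(4-\|c\|^2)-(1-\|c\|^2)\big]\,d\nu(c)=3.$$
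Both change by $O(e)$ for small $e$, uniformly in $u$. Choose $e_0$ so that the changes are at most $\min\{\eta/2,1\}$.

Now replace the two measures by empirical measures of the same total masses. By F2, the error on all balls can be made arbitrarily small simultaneously. This controls the first sum, and also the second, since $\sigma(p_j)=\int_0^4\mathbf 1[p_j>t]\,dt$. □

Put $\rho=r/6$ and apply the lemma with $\eta=\rho$. All estimates below hold on $[0,1]^d$.

*First layer.* Use the units $\sigma(1)$, $\sigma(x_k)$ and $M^{-1/2}\sigma(x_k-t/M)$, for $1\le k\le d$ and integers $0\le t<M$. Then $\|h_1\|^2\le1+2d$. Define
$$q(x)=\frac2M\sum_{k,t}\sigma(x_k-t/M).$$
This is a left Riemann sum for $\|x\|^2$, so $0\le q-\|x\|^2\le2d/M$. Choose $M$ so that $e(x):=(q(x)-\|x\|^2)/\rho^2\le e_0$. We have $(1,x,q)=Th_1$ for a matrix $T$ of operator norm at most $2\sqrt d$.

*Second layer.* Put $p_{ij}(x)=p_j((x-a_i)/\rho,e(x))$. The terms in $\|x\|^2$ cancel, leaving $p_{ij}=\langle\rho^{-2}v_i+v_{ij},Th_1\rangle$, where
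$$v_i=(-\|a_i\|^2,\,2a_i,\,-1),\qquad v_{ij}=\big(\tau_j^2-\|c_j\|^2-2\langle a_i,c_j\rangle/\rho,\ 2c_j/\rho,\ 0\big).$$
Use the units $\sigma(|\lambda_j|^{1/2}p_{ij})$ with output weights $\epsilon s_i\operatorname{sign}(\lambda_j)|\lambda_j|^{1/2}$. Then
$$f=\epsilon\sum_{i,j}s_i\lambda_j\sigma(p_{ij}).$$

Unit $(i,j)$ is active only if $\|x-a_i\|<3\rho=r/2$. So $f$ vanishes where claimed, and at any $x$ the active units share one index $i$. The second part of (3) gives $s_if(a_i)\ge\epsilon$. Also $\|h_2\|\le C$ and $\|g_2\|\le C\epsilon$. By the first part of (3),
$$\|g_1\|\le\epsilon\|T\|\,\Big\|\sum_{j:\,p_{ij}>0}\lambda_j(\rho^{-2}v_i+v_{ij})\Big\|\le C\epsilon\Big(\frac\eta{\rho^2}+\frac1\rho\Big)\le\frac{C\epsilon}r.$$

*Balancing.* Pad to depth $H$ and rescale each padding layer by $1/\epsilon$. Now $\|h_l\|\le C$ for all $l<H$, and $\|g_l\|\le C\epsilon$ for $2\le l<H$.

Let $A=\max\{1,(\epsilon^{H-1}/r)^{1/H}\}$, and rescale hidden layer $l$ by $\theta_l=A(A/\epsilon)^{H-1-l}\ge1$. Afterwards
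$$\|g_1\|\le\frac{C\epsilon^{H-1}}{rA^{H-1}}\le CA,\qquad\|h_{H-1}\|\le CA.$$
For $2\le l<H$ we have $\|g_l\|\le C$ and $\|g_l\|\|h_{l-1}\|\le C\epsilon\theta_{l-1}/\theta_l=CA$. By (1), $G\le CA$. □

### B.2 Proof of Theorem 5.2

Let $k\in\mathcal B$ with $3\le k\le H-1$. One-hidden-layer ReLU networks with biases are uniformly dense in the continuous functions on the cube. Fix such a network $\phi$ with $|\phi|\le1$ and $|\phi-\psi|\le\delta/2$.

Let $N\ge2/\delta$ be an integer, to be chosen last. Take a second such network $q$, depending on $N$, for which $e:=q-N^2\phi^2$ lies in $[0,1/4]$.

*Layers $1$ to $k-2$.* The first layer has three disjoint groups of units, from which $1$, $\phi$ and $q$ are read off linearly. Rescale the group for $q$ so that its activation vector has norm at most $1$ on the cube. Layers $2,\dots,k-2$, if any, copy the first layer with identity weights.

*Layer $k-1$.* For $j=-N,\dots,N$, use the unit $\zeta_j=\sigma(p_j)$, where
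$$p_j=(1-j^2)+2jN\phi-q=1-(N\phi-j)^2-e.$$
Given $x$, choose $n\in\{-N,\dots,N-1\}$ with $N\phi(x)\in[n,n+1]$. Only $\zeta_n$ and $\zeta_{n+1}$ can be nonzero. Both are at most $1$, and the larger is at least $1/2$.

*Layer $k$.* For $j=-N,\dots,N-1$, put $u_j=\sum_{i>j}\zeta_i-\sum_{i\le j}\zeta_i$. Then $|u_j|\le2$, and
$$u_j\ge\tfrac12\ \ (j<n),\qquad u_n=\zeta_{n+1}-\zeta_n,\qquad u_j\le-\tfrac12\ \ (j>n).\tag{4}$$
Using the biases of this layer, form the $4N$ units $N^{-1/2}\sigma(u_j\pm\frac14)$ and one unit equal to $1$. Give them output weights $\pm2N^{-1/2}$ and $-1$ respectively. Then $\|h_k\|\le5$ and $\|g_k\|\le5$.

Let $\chi(u)=2\sigma(u+\frac14)-2\sigma(u-\frac14)\in[0,1]$. By (4),
$$f=-1+\frac1N\sum_j\chi(u_j)=\frac{n+\chi(u_n)}N.$$
Hence $|f-\phi|\le1/N$ and $|f-\psi|\le\delta$.

*Backpropagation.* The backpropagated derivative of $\chi$ is $2\cdot\mathbf 1[-\frac14<u\le\frac14]$. By (4), it vanishes at every $u_j$ with $j\ne n$. If it also vanishes at $u_n$, then $g_l=0$ for all $l<k$.

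Otherwise $|\zeta_{n+1}-\zeta_n|\le1/4$, so both of these units are active. The only nonzero entries of $g_{k-1}$ are then $2/N$ at $n+1$ and $-2/N$ at $n$. The earlier layers receive the gradient of
$$\frac2N(p_{n+1}-p_n)=4\phi-\frac{2(2n+1)}N\cdot1+0\cdot q.$$
The group for $q$ receives zero gradient, and the other two coefficients are at most $4$ in absolute value. In both cases,
$$\|h_l\|,\|g_l\|\le A\quad(1\le l\le k-2),\qquad\|h_{k-1}\|\le2,\qquad\|g_{k-1}\|\le3/N,$$
where $A$ depends on $\phi$ but not on $N$ or $q$.

*Balancing.* Rescale layers $1,\dots,k-2$ in turn, by factors large enough that their terms in (1) are each at most $1$. These factors can be chosen independently of $N$. Then take $N$ so large that the term for layer $k-1$ is also at most $1$.

The term for layer $k$ is at most $25(4+1)=125$. After padding to depth $H$, each later term is at most $2(25^2+1)<36^2$. Thus $G\le36\sqrt H$. □

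## C Proof of Theorem 5.3

*Upper bound.* By a union bound over pairs, with probability at least $1-\delta/2$ all inputs are at least $r=cm^{-2/d}$ apart, for a small enough $c$. Apply Proposition 5.1 with $\epsilon=1$.

*Lower bound.* With probability tending to $1$, each of the $2^d$ corner cubes of side $1/4$ contains sample points of both labels. Assume this event, and consider an interpolator with $L_g=L$.

In each corner cube, $f$ takes both values $\pm1/2$. One of them is at distance at least $1/2$ from $b_H$. By Lemma 4.1, each corner cube therefore meets $K_t$, with $t=2^{H-2}L^{H-1}$.

For any $x\in[1/4,3/4]^d$, the closed convex set $K_t$ thus meets every closed orthant based at $x$. No hyperplane can strictly separate it from $x$, so $x\in K_t$. By Lemma 4.2 with $\rho=1/8$, the function $\bar f$ is $2^{H+2}L^H$-Lipschitz on $P=[3/8,5/8]^d$.

It remains to find a close pair of opposite labels in $P$, whose volume is $v=4^{-d}$. Divide $P$ into $J=\lfloor(\gamma m^2)^{1/d}\rfloor^d$ congruent cubes. Let $Z$ count the pairs of sample points that share one of these cubes and have opposite labels.

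A given pair is counted with probability $p=v^2/(2J)$, so $\mathrm EZ\ge m^2p/4\ge v^2/(8\gamma)$. Disjoint pairs are independent. Two pairs with one common point are both counted with probability $p^2/v$. Hence $\operatorname{Var}Z\le\mathrm EZ+m^3p^2/v$, and Chebyshev's inequality gives
$$\Pr(Z=0)\le\frac{8\gamma}{v^2}+\frac{16}{vm}.$$
For a small fixed $\gamma$ and large $m$, this is at most $\delta/4$.

When $Z>0$, the function $\bar f$ changes by $2$ between two points of $P$ at distance at most $Cm^{-2/d}$. Therefore $L^H\ge cm^{2/d}$. For large $m$, the three failure probabilities sum to at most $\delta$. □
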